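# When over-relaxation accelerates a finite family of convex projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations built by compositions and convex combinations from the reflections in finitely many closed convex sets. They include all products of relaxed projections with parameters in $[0,2]$. Suppose that each set constrains only prescribed linear combinations of finitely many variables with values in an arbitrary Hilbert space, and that the family is linearly regular with constant $\kappa$. For every such pattern, we determine the order of the worst-case number of steps that the best iteration of this kind needs to halve the distance to the intersection. Up to constants depending on the pattern, this number is bounded, of order $\kappa$, or of order $\kappa^2$. A billiard-type condition separates the last two cases. The lower bounds hold for polyhedra in a fixed dimension. As a consequence, if only a graph of permitted non-orthogonal interactions is prescribed, then $O(\kappa)$ steps suffice for all linearly regular convex families exactly when the graph is bipartite, which is Young's Property A. If each set constrains a prescribed group of vector variables, they suffice exactly when no variable belongs to three groups.

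**Key Words and Phrases:** Common fixed point, averaged mapping, convex feasibility, over-relaxation, Property A, lower bound.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 65F10, 90C25.

## 1. Introduction

Let $X$ be a real Hilbert space, and let $C_1,\dots,C_N$ be closed convex subsets of $X$ with nonempty intersection $\Omega$. We write $P_i$ for the metric projection onto $C_i$. The reflection $T_i=2P_i-I$ is nonexpansive and its fixed point set is $C_i$. Finding a point of $\Omega$ is therefore a common fixed point problem for a finite family of nonexpansive mappings.

For such families, Buong and Duong [6] used products of the averaged mappings $T_i^n=(1-\delta_n^i)I+\delta_n^iT_i$. Bnouhachem, Ansari and Yao [4] combined these products with a contraction $f$ in the scheme

$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)T_N^n\cdots T_1^nx_n,\\
x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\gamma_nT_N^n\cdots T_1^ny_n,
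\end{cases}\tag{1.1}
$$

where $\alpha_n,\beta_n,\gamma_n$ are positive with sum $1$. They compare speeds numerically for $N=2$ and $N=3$, with $\delta_n^i=(n+i)/(n+i+1)$. When $T_i$ is a reflection, $T_i^n=I+2\delta_n^i(P_i-I)$, so this choice is over-relaxation with a parameter tending to $2$. This suggests a question. For which families can some choice of weights, relaxation parameters and order make such a scheme essentially faster than plain projections?

If the family is linearly regular with constant $\kappa$ (see [2]), plain projections halve the distance to $\Omega$ in $O(\kappa^2)$ steps. For positive definite linear systems with Property A, Young [16] showed that over-relaxation improves the convergence factor from $1-\Theta(\kappa^{-2})$ to $1-\Theta(\kappa^{-1})$. There the sets are affine subspaces. Property A says that the graph joining $i$ and $j$ when their normal spaces are not orthogonal is bipartite. Varga [15] studied the effect of the ordering.

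Fält and Giselsson found the optimal relaxation for two subspaces [10], and extended it locally to two manifolds and to certain pairs of convex sets [11]. The recent rate results in [3, 18] also concern two subspaces or manifolds.

If extrapolation is permitted, a restarted fast gradient method always needs only $O(\kappa)$ steps [13]. Our question concerns schemes without it, such as (1.1), string averaging [7] and the cyclic Douglas–Rachford method [5]. The closest earlier obstruction known to us is the conductance bound of Chen, Lovász and Pak [8] for lifted Markov chains.

In this paper we answer the question for every pattern of dependence of the constraints on finitely many vector variables. Theorem 3.1 shows that the optimal worst-case number of steps is bounded, of order $\kappa$, or of order $\kappa^2$, and gives a criterion for each case. No intermediate order occurs. Theorem 3.2 deduces that, for convex sets, Property A is exactly the condition on the interaction graph under which acceleration can be guaranteed. Theorem 3.3 settles the case of constraints on groups of variables. The lower bounds hold even if all parameters are chosen with full knowledge of the sets, and three polyhedra in $\mathbb R^3$ already exhibit the order $\kappa^2$ (Example 4.2).

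The constants depend on the pattern, and the relaxation parameters lie in $[0,2]$. Our hard families consist of polyhedra. We do not claim the same classification for affine subspaces.

## 2. Preliminaries

We first describe the problems and the methods.

**Definition 2.1.** For $\kappa\ge1$, the family $(C_i)$ is *$\kappa$-regular* if $\Omega\ne\emptyset$ and

$$\operatorname{dist}(x,\Omega)^2\le\kappa^2\sum_{i=1}^N\operatorname{dist}(x,C_i)^2,\qquad\forall x\in X.$$

**Definition 2.2.** The sets *reachable* from $x_0$ are $K_0(x_0)=\{x_0\}$ and

$$K_{k+1}(x_0)=\operatorname{conv}\Big(K_k(x_0)\cup\bigcup_{i=1}^NT_iK_k(x_0)\Big).$$

The set $K_k(x_0)$ contains everything obtainable by convex combinations and $k$ successive relaxed projections with parameters in $[0,2]$, including parallel evaluations. For example, (1.1) with $f\equiv x_0$ has $x_n\in K_{2Nn}(x_0)$. If $x\in K_l(x_0)$, then $K_k(x)\subset K_{k+l}(x_0)$ and

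$$\|x-x^*\|\le\|x_0-x^*\|,\qquad\forall x^*\in\Omega.\tag{2.1}$$

**Definition 2.3.** A *pattern* is a list $\mathcal U=(U_1,\dots,U_N)$ of subspaces of $\mathbb R^q$. Let $Q_i$ be the matrix of the orthogonal projection onto $U_i$. It also acts on $X=H^q$ for every real Hilbert space $H$. A family in $H^q$ is *of type $\mathcal U$* if membership of $x$ in $C_i$ depends only on $Q_ix$.

We denote by $n_{\mathcal U}(\kappa)$ the least $k$ such that, for every $H$, every $\kappa$-regular family of type $\mathcal U$ in $H^q$ and every $x_0$, some $x\in K_k(x_0)$ satisfies

$$\operatorname{dist}(x,\Omega)\le\tfrac12\operatorname{dist}(x_0,\Omega).\tag{2.2}$$

For a family of type $\mathcal U$ we have $C_i+\ker Q_i=C_i$, and hence

$$T_ix-x\in Q_i(H^q),\qquad \operatorname{dist}(x,C_i)\le\|Q_i(x-p)\|\quad\forall p\in C_i.\tag{2.3}$$

We write $\alpha\lesssim\beta$ if $\alpha\le\gamma\beta$ for a constant $\gamma$ depending only on the pattern and on choices made once for it. The notation $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$.

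**Definition 2.4.** The space of *relations* of $\mathcal U$ is

$$L=\{a\in U_1\times\dots\times U_N:\ a_1+\dots+a_N=0\}.$$

A set $S$ of indices is *separating* if $\sum_{i\in S}a_i=0$ for all $a\in L$. The minimal nonempty separating sets are the *components*. The pattern is *connected* if it has only one component.

Restricting a relation to a separating set gives a relation. Separating sets are therefore closed under complements and intersections, and the components partition the indices. Each component $S$ defines a connected pattern $(U_i)_{i\in S}$, and $L$ is the orthogonal sum of their relation spaces. In particular, $L\neq\{0\}$ exactly when some component has at least two elements.

**Definition 2.5.** A *consistent schedule* for a connected pattern is an infinite sequence $(i_t,s_t)_{t\ge0}$ of indices and numbers $s_t>0$ with the following property. For every $a\in L$ there are $y_0,y_1,\ldots\in\mathbb R^q$ such that

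$$y_{t+1}=y_t+s_ta_{i_t},\qquad Q_{i_t}(y_t+y_{t+1})=0,\qquad\forall t\ge0.\tag{2.4}$$

Thus the polygonal path with edges $s_ta_{i_t}$ can be translated so that it becomes an orbit of linear reflections, $y_{t+1}=(I-2Q_{i_t})y_t$. The same schedule must serve all relations. For a one-element component, every sequence is consistent.

The following four lemmas will be needed.

**Lemma 2.1.** [12] *For vectors $b_1,\dots,b_r$ in a Euclidean space there is a constant $\gamma$ such that every nonempty set $D=\{Y:\langle b_j,Y\rangle\le\beta_j\ \forall j\}$ satisfies $\operatorname{dist}(Y,D)\le\gamma\max_j(\langle b_j,Y\rangle-\beta_j)_+$ for all $Y$.*

Fix an orthonormal basis $a^1,\dots,a^m$ of $L$, each member of which is supported on one component. Put

$$A_i=(a_i^1,\dots,a_i^m)\in U_i^m,\qquad V=U_1^m+\dots+U_N^m\subset(\mathbb R^q)^m,$$

and let $Q_i$ act on each of the $m$ factors.

**Lemma 2.2.** *Let $\mathcal U$ be connected and $N\ge2$.*

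(a) *$\sum_i\tau_iA_i=0$ if and only if $\tau_1=\dots=\tau_N$. Hence any $N-1$ of the $A_i$ are linearly independent.*

(b) *A sequence $(i_t,s_t)$ with $s_t>0$ is a consistent schedule if and only if there are $Y_t\in V$ with $Y_{t+1}=Y_t+s_tA_{i_t}$ and $Q_{i_t}(2Y_t+s_tA_{i_t})=0$ for all $t$.*

*Proof.* If $\sum_i\tau_iA_i=0$, multiplication by $(\tau_i)$ maps $L$ into $L$. So does multiplication by any polynomial in $(\tau_i)$. Every level set of $(\tau_i)$ is therefore separating, which proves the nontrivial direction of (a).

For (b), it suffices by linearity to check (2.4) on the basis of $L$. Projecting the resulting vectors onto $V$ preserves the equations. □

For $y\in\mathbb R^q$ and $x\in H^q$, put $[y,x]=\sum_{l=1}^qy_lx_l\in H$. Then $\|[y,x]\|\le\|y\|\|x\|$ and $[Q_iy,x]=[y,Q_ix]$.

**Lemma 2.3.** *There is $\gamma_0>0$, depending only on $\mathcal U$, such that for any $g_i\in Q_i(H^q)$ some $h\in H^q$ satisfies*

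$$\|h\|^2\le\frac{\gamma_0^2}N\sum_i\|g_i\|^2,\qquad \sum_i\|g_i-Q_ih\|^2=\sum_{l=1}^m\Big\|\sum_i[a_i^l,g_i]\Big\|^2.$$

*Proof.* Let $H=\mathbb R$. The adjoint of $h\mapsto(Q_ih)_i\in\prod_iU_i$ is $(g_i)\mapsto\sum_ig_i$, so the range of the former map is $L^\perp$. Take $h$ to be the least squares solution of minimal norm. For general $H$, apply this to each coordinate in an orthonormal basis of $H$ and sum. □

**Lemma 2.4.** *For $x\in K_k(x_0)$ there is a finitely valued random sequence $x_0,\hat x_1,x_1,\dots,\hat x_k,x_k=x$ such that $x_t\in K_t(x_0)$ and, for $0\le t<k$,*

$$\hat x_{t+1}\in\{x_t,T_1x_t,\dots,T_Nx_t\},\qquad \mathbb E[\hat x_{t+1}\mid x_{t+1}]=x_{t+1}.$$

*Proof.* We use induction on $k$. Write $x=\sum_j\lambda_jT_{i_j}x^j$ as a finite convex combination, with $T_0=I$ and $x^j\in K_{k-1}(x_0)$. Choose $j$ with probability $\lambda_j$, take a random sequence for $x^j$, and append $\hat x_k=T_{i_j}x^j$ and $x_k=x$. The conditional expectation identities are preserved under mixtures. □

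## 3. Main Results

We begin with the method that gives the upper bounds. It restarts an average along an orbit of reflections. Averages of Peaceman–Rachford orbits for two operators are analyzed in [9], and restarted averages in [1].

**Algorithm 3.1.** Suppose that every component has a consistent schedule, and fix one for each. For an index $i$ in a component with schedule $(i_t,s_t)$ and at least two elements, put $\tau_i(k)=\sum_{t<k,\ i_t=i}s_t$. Choose $k\ge1$ so that these numbers are positive, as Lemma 3.2 permits. Given $x_n$, compute for each such component

$$v_0=x_n,\qquad v_{t+1}=T_{i_t}v_t,\qquad p_i=\frac1{\tau_i(k)}\sum_{t<k,\ i_t=i}s_t\,\frac{v_t+v_{t+1}}2 .$$

For a component $\{i\}$, put $p_i=P_ix_n$. Then set

$$x_{n+1}=\frac1N\sum_{i=1}^Np_i.\tag{3.1}$$

Notice that $p_i\in C_i$ and $x_{n+1}\in K_k(x_n)$. One iteration uses at most $Nk$ projections.

For the next two lemmas, let $\mathcal U$ be connected and $N\ge2$. A *chain* consists of points $Y_0,\dots,Y_k\in V$, indices $i_t$ and numbers $s_t\ge0$, for $0\le t<k$. Its *defect* is $e=\sum_te_t$, where

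$$e_t=\|Y_{t+1}-Y_t-s_tA_{i_t}\|+\|Q_{i_t}(2Y_t+s_tA_{i_t})\|.$$

Suppose that all its indices lie in $S$. Let $\Pi_S$ be the orthogonal projection onto $V_S=\sum_{i\in S}U_i^m$, and put $r_t=\|\Pi_SY_t\|$. We have $\|Y_{t+1}-(I-2Q_{i_t})Y_t\|\le e_t$, and the isometry $I-2Q_{i_t}$ commutes with $\Pi_S$. Also $s_t\|A_{i_t}\|\le2r_t+e_t$. Thus

$$|r_{t+1}-r_t|\le e_t,\qquad s_t\lesssim r_t+e_t.\tag{3.2}$$

An *$S$-round* is an interval $J$ of steps in which every index of $S$ occurs. If it begins at step $u$, then

$$r_u\lesssim\sum_{t\in J}(s_t+e_t).\tag{3.3}$$

Indeed, for $t\in J$ both $\|Q_{i_t}Y_t\|$ and $\|Y_t-Y_u\|$ are bounded by a multiple of the right side, and $\|\Pi_SY\|\lesssim\sum_{i\in S}\|Q_iY\|$. When $S$ contains all indices, we speak simply of a *round*.

The first lemma is an analogue, stable under errors, of Sinai's bound on the number of collisions of a billiard in a polyhedral angle [14].

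**Lemma 3.1.** *There is an integer $M$ with the following property. In every chain that omits some index, one can mark at most $M$ steps so that the sum of $s_t$ over the unmarked steps is $\lesssim e$.*

*Proof.* We use induction on the size of a proper set $S$ containing the indices of the chain. The case $S=\emptyset$ is trivial. By Lemma 2.2(a), there is $\ell\in V_S$ with $\langle\ell,A_i\rangle=1$ for all $i\in S$. Hence

$$\sum_ts_t\le\|\ell\|(r_0+r_k+e)\lesssim r_0+e.\tag{3.4}$$

If $r_0\le2e$, no marks are needed.

Otherwise, cut the chain from left to right into shortest $S$-rounds $J_1,\dots,J_p$ and a remainder that omits an index of $S$. By (3.2), (3.3) and (3.4),

$$p(r_0-e)\lesssim r_0+e,$$

so $p\lesssim1$. Mark the last step of every $J_j$. What is left consists of at most $p+1$ chains, each omitting an index of $S$, with total defect at most $e$. Apply the induction hypothesis to each of them. □

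**Lemma 3.2.** (a) *For a fixed consistent schedule, $|\tau_i(k)-\tau_j(k)|\lesssim1$ for all $i,j,k$, and $\tau_i(k)\gtrsim k$ for all large $k$.*

(b) *If there is no consistent schedule, every chain satisfies*

$$\sum_ts_t\lesssim\|Y_0\|+e.\tag{3.5}$$

*Proof.* (a) Take $Y_t$ from Lemma 2.2(b). The norm $\|Y_t\|$ is constant, and it is positive because $s_0A_{i_0}=-2Q_{i_0}Y_0$. Since all $s_t$ are positive and the defect is zero, Lemma 3.1 shows that any $M+1$ consecutive steps form a round. By (3.3), $\sum_i\tau_i(k)\gtrsim k$ for large $k$. Moreover, $\sum_i\tau_i(k)A_i=Y_k-Y_0$ is bounded. By Lemma 2.2(a), the differences $\tau_i(k)-\tau_j(k)$ are bounded, and (a) follows.

(b) Put $M'=M+N$. We first claim that there is an integer $p$ such that

$$\|Y_0\|\le pe\quad\text{for every chain consisting of $p$ rounds of length at most $M'$.}\tag{3.6}$$

Suppose not. By homogeneity, for every $p$ there is such a chain with $\|Y_0\|=1$ and $e<1/p$. By (3.2), all its $Y_t$ and $s_t$ are bounded independently of $p$. A diagonal subsequence converges to an infinite chain with zero defect and $\|Y_t\|=1$, in which any $2M'$ consecutive steps form a round. By (3.3), infinitely many $s_t$ are positive. The steps with $s_t=0$ do not move $Y_t$. Deleting them gives a consistent schedule, a contradiction. This proves (3.6).

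Now cut an arbitrary chain from left to right into shortest rounds and a remainder that omits an index. Apply Lemma 3.1 to the remainder and to each round without its last step. In each round, also mark one occurrence of every index, which necessarily marks the last step. Each piece then has at most $M'$ marked steps, and the sum of its unmarked $s_t$ is bounded by a multiple of its defect.

Consider a block $B$ of $p$ consecutive rounds, with defect $e_B$ and marked steps $t_1<\dots<t_r$. The points $Y_{t_1},\dots,Y_{t_r},Y_{t_r+1}$ and the marked steps form a new chain. Its defect is at most

$$e_B+\sum_{t\in B\text{ unmarked}}s_t\|A_{i_t}\|\lesssim e_B,$$

and it consists of $p$ rounds of length at most $M'$. By (3.6), $\|Y_{t_1}\|\lesssim e_B$. By (3.2), $\|Y_t\|\lesssim e_B$ and $s_t\lesssim e_B$ throughout $B$. There are at most $pM'$ marked steps, so $\sum_{t\in B}s_t\lesssim e_B$.

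Group the rounds into disjoint blocks of this kind. The part left at the end has at most $pM'$ marked steps. Each of them has $s_t\lesssim\|Y_0\|+e$ by (3.2), and the unmarked steps contribute $\lesssim e$. Summing gives (3.5). □

**Lemma 3.3.** *Suppose that every component of $\mathcal U$ has a consistent schedule. There are $\theta<1$, $\gamma_1\ge0$ and $k_0$ such that, for $k\ge k_0$ and every $\kappa$-regular family of type $\mathcal U$, Algorithm 3.1 satisfies*

$$\operatorname{dist}(x_{n+1},\Omega)\le\Big(\theta+\frac{\gamma_1\kappa}k\Big)\operatorname{dist}(x_n,\Omega).$$

*If $L=\{0\}$, one can take $\gamma_1=0$ and $k_0=1$.*

*Proof.* Let $x^*$ be the projection of $x_n$ onto $\Omega$, and put $D=\|x_n-x^*\|$. By (2.1), all $v_t$ and $p_i$ lie within distance $D$ of $x^*$.

Let $a$ be one of the basis relations, and take $y_t$ as in (2.4) for its component. By bilinearity,

$$
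\begin{aligned}
&[y_{t+1},v_{t+1}-x^*]-[y_t,v_t-x^*]\\
&\qquad=s_t\Big[a_{i_t},\frac{v_t+v_{t+1}}2-x^*\Big]+\Big[\frac{y_t+y_{t+1}}2,v_{t+1}-v_t\Big].
\end{aligned}
$$

The last term vanishes by (2.3) and (2.4). Since $\|y_t\|$ is constant, summing over $t<k$ gives

$$\Big\|\sum_i\tau_i(k)[a_i,p_i-x^*]\Big\|\le2\|y_0\|D,$$

where $i$ runs over the component. By Lemma 3.2(a) and $\sum_ia_i=0$, we obtain, for large $k$,

$$\Big\|\sum_i[a_i,p_i]\Big\|\lesssim\frac Dk.$$

Put $W=\frac1N\sum_i\|p_i-x_{n+1}\|^2$, and apply Lemma 2.3 to $g_i=Q_i(p_i-x_{n+1})$. Here $\sum_i[a_i,g_i]=\sum_i[a_i,p_i]$. In view of (2.3), we get $h$ with

$$\|h\|\le\gamma_0\sqrt W,\qquad\Big(\sum_i\operatorname{dist}(x_{n+1}+h,C_i)^2\Big)^{1/2}\le\frac{\gamma_1D}k,\tag{3.7}$$

where $\gamma_1=0$ if $L=\{0\}$. Regularity now gives

$$\operatorname{dist}(x_{n+1},\Omega)\le\gamma_0\sqrt W+\gamma_1\kappa D/k.$$

On the other hand, (3.1) gives

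$$\|x_{n+1}-x^*\|^2=\frac1N\sum_i\|p_i-x^*\|^2-W\le D^2-W.$$

Use the first estimate if $W\le D^2/(1+\gamma_0^2)$, and the second otherwise. The assertion follows with $\theta=\gamma_0/\sqrt{1+\gamma_0^2}$. □

The next lemma constructs the hard families. In them, fast progress requires a large oscillation, and additional faces absorb any oscillation that does not follow a consistent schedule.

**Lemma 3.4.** *Let $\mathcal U$ be connected, $N\ge2$ and $H=\mathbb R^{m+N}$. There is $\gamma_2\ge1$ such that, for every $\varepsilon\in(0,1]$, some $(\gamma_2/\varepsilon)$-regular family of polyhedra of type $\mathcal U$ in $H^q$ has the following property. If $x_0=0$ and $x\in K_k(0)$ satisfies (2.2), then $k\gtrsim\varepsilon^{-1}$. If $\mathcal U$ has no consistent schedule, then $k\gtrsim\varepsilon^{-2}$.*

*Proof.* **The family.** Identify $H^q$ with $(\mathbb R^q)^m\times(\mathbb R^q)^N$. Let $f_i$ be a unit vector of $U_i$, placed in the $i$-th of the last $N$ factors. The $f_i$ are orthonormal. For a point $x$, let $Y=Y(x)$ be its projection onto $V$, and put $z_i=z_i(x)=\langle f_i,x\rangle$.

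Let $(b_{ij})_j$ be an orthonormal basis of the orthogonal complement of $A_i$ in $U_i^m$. For a number $\rho\ge1$ to be chosen, define

$$C_i=\{x:\ \langle A_i,Y\rangle+\varepsilon z_i\ge1,\quad|\langle b_{ij},Y\rangle|\le\rho\ \ \forall j\}.\tag{3.8}$$

This family is of type $\mathcal U$. Until $\rho$ is chosen, implied constants are independent of it.

The point $x^*=\varepsilon^{-1}\sum_if_i$ lies in $\Omega$. Since $\sum_iA_i=0$, every point of $\Omega$ has $\varepsilon\sum_iz_i\ge N$. Hence $\operatorname{dist}(0,\Omega)=\sqrt N/\varepsilon$, and (2.2) implies

$$\varepsilon\sum_iz_i(x)\ge N/2.\tag{3.9}$$

To check regularity, take any point and let $r$ be its largest distance to a set $C_i$. Every inequality in (3.8) is violated by $\lesssim r$. By Lemma 2.1, a change of $Y$ of size $\lesssim r$ enforces all the inequalities $|\langle b_{ij},Y\rangle|\le\rho$. Increasing each $z_i$ by $\lesssim r/\varepsilon$ then enforces the others. So the family is $(\gamma_2/\varepsilon)$-regular for a suitable $\gamma_2$.

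**One reflection.** For fixed $i$, the vectors $A_i+\varepsilon f_i$ and $b_{ij}$ are mutually orthogonal. Therefore

$$T_ix=x+s(A_i+\varepsilon f_i)-2w,$$

where

$$s=\frac{2(1-\langle A_i,Y\rangle-\varepsilon z_i)_+}{\|A_i\|^2+\varepsilon^2},\qquad w=\sum_j\operatorname{sign}\langle b_{ij},Y\rangle\,\big(|\langle b_{ij},Y\rangle|-\rho\big)_+b_{ij}.$$

Thus every point reachable from $0$ has all $z_i\ge0$. By (2.1), it also has $|1-\varepsilon z_i|\le\sqrt N$.

Let $x$ be reachable and $p=P_ix$, so that $p$ is reachable and $Y(p)=Y+\frac s2A_i-w$. If $s>0$, the first constraint in (3.8) is active at $p$, and

$$\Big\langle A_i,Y+\frac s2A_i\Big\rangle=1-\varepsilon z_i(p)\in[-\sqrt N,1].$$

In all cases $\langle w,Y(p)\rangle=\rho\sum_j|\langle b_{ij},w\rangle|\ge\rho\|w\|$. It follows that

$$\|Y(T_ix)\|^2-\|Y\|^2=2\langle sA_i-2w,Y(p)\rangle\le2s-4\rho\|w\|.\tag{3.10}$$

Estimating separately the components along $A_i$ and along the $b_{ij}$, we also get

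$$\|Q_i(2Y+sA_i)\|\lesssim\rho+\|w\|\qquad\text{if }s>0.\tag{3.11}$$

**A reachable point.** Let $x\in K_k(0)$, and take the random sequence of Lemma 2.4. Let $i_t,s_t,w_t$ describe the step from $x_t$ to $\hat x_{t+1}$, with $s_t=0$ and $w_t=0$ for an identity step. Put

$$Y_t=Y(x_t),\qquad\zeta_t=Y(x_{t+1})-Y(\hat x_{t+1}),\qquad\sigma=\mathbb E\sum_{t<k}s_t.$$

Then $Y_0=0$, and

$$Y_{t+1}=Y_t+s_tA_{i_t}-2w_t+\zeta_t,\qquad\sum_iz_i(x)=\varepsilon\sigma.\tag{3.12}$$

Lemma 2.4 gives $\mathbb E\|Y(\hat x_{t+1})\|^2=\mathbb E\|Y_{t+1}\|^2+\mathbb E\|\zeta_t\|^2$. Summing (3.10), we obtain for every $u\le k$

$$\mathbb E\|Y_u\|^2+\mathbb E\sum_{t<u}\big(\|\zeta_t\|^2+4\rho\|w_t\|\big)\le2\sigma.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|Y_u\|\le\sqrt{2\sigma},\qquad\mathbb E\sum_{t<k}\|\zeta_t\|\le\sqrt{2k\sigma},\qquad\mathbb E\sum_{t<k}\|w_t\|\le\frac\sigma{2\rho}.\tag{3.13}$$

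If $x$ satisfies (2.2), then (3.9) and (3.12) give $\sigma\ge N/(2\varepsilon^2)$. It remains to bound $\sigma$ from above.

The formula for $s$ and $z_i\ge0$ give $s_t\lesssim1+\|Y_t\|$. By (3.13), $\sigma\lesssim k(1+\sqrt\sigma)$, so $\sigma\lesssim k^2$. This proves $k\gtrsim\varepsilon^{-1}$ for any choice of $\rho$.

Suppose now that there is no consistent schedule. For each outcome, form a chain from the steps with $s_t>0$, as we did with the marked steps in Lemma 3.2. By (3.11) and (3.12), the norm of its first point plus its defect is $\lesssim\sum_{t<k}(\rho+\|w_t\|+\|\zeta_t\|)$. Lemma 3.2(b) and (3.13) yield

$$\sigma\le\gamma_3\Big(\rho k+\frac\sigma{2\rho}+\sqrt{2k\sigma}\Big),$$

with $\gamma_3\ge1$ independent of $\rho$, $\varepsilon$ and $k$. Choose $\rho=\gamma_3$. Then

$$\sigma\lesssim k,\tag{3.14}$$

and hence $k\gtrsim\varepsilon^{-2}$. □

**Theorem 3.1.** *For every pattern $\mathcal U$, exactly one of the following cases occurs as $\kappa\to\infty$.*

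(a) *$L=\{0\}$. Then $n_{\mathcal U}(\kappa)$ is bounded.*

(b) *$L\ne\{0\}$ and every component has a consistent schedule. Then $n_{\mathcal U}(\kappa)\asymp\kappa$.*

(c) *Some component has no consistent schedule. Then $n_{\mathcal U}(\kappa)\asymp\kappa^2$.*

*The upper bounds are attained by Algorithm 3.1 in cases (a) and (b), and by averaged projections in case (c). The lower bounds hold for polyhedra in a dimension depending only on $\mathcal U$.*

*Proof.* In case (a), use Lemma 3.3 with $k=1$. In case (b), take

$$k=\max\{k_0,\lceil2\gamma_1\kappa/(1-\theta)\rceil\}.$$

Each iteration then multiplies the distance to $\Omega$ by at most $(1+\theta)/2$, so a bounded number of iterations halves it.

For every pattern, put $x^+=\frac1N\sum_iP_ix$. For $x^*\in\Omega$ we have $\|P_ix-x^*\|^2\le\|x-x^*\|^2-\operatorname{dist}(x,C_i)^2$. Convexity and regularity give

$$\operatorname{dist}(x^+,\Omega)^2\le\Big(1-\frac1{N\kappa^2}\Big)\operatorname{dist}(x,\Omega)^2.\tag{3.15}$$

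This proves the upper bound in (c).

For the lower bounds, choose a component with at least two elements, and in case (c) choose one without a consistent schedule. Apply Lemma 3.4 to it with $\varepsilon=\gamma_2/\kappa$, and let the remaining sets be the whole space. □

To apply the theorem, we need one sufficient condition for a consistent schedule and one obstruction.

**Lemma 3.5.** *For a connected pattern, the cyclic order $1,\dots,N,1,\dots$ with $s_t=1$ is a consistent schedule if and only if*

$$\sum_{i<j}\big(\langle a_i,b_j\rangle-\langle a_j,b_i\rangle\big)=0,\qquad\forall a,b\in L.\tag{3.16}$$

*If an arbitrary pattern satisfies (3.16), every component has a consistent schedule.*

*Proof.* Since $\sum_ja_j=0$, condition (2.4) for this sequence reads

$$Q_iy_0=-\tfrac12Q_i\Big(\sum_{j<i}a_j-\sum_{j>i}a_j\Big),\qquad i=1,\dots,N.$$

As in Lemma 2.3, this system is solvable exactly when its right side is orthogonal to every $b\in L$. That is (3.16). Finally, (3.16) passes to each component. □

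**Lemma 3.6.** *For every odd $N\ge3$ there is a connected pattern without a consistent schedule such that $U_i\perp U_j$ whenever $j\not\equiv i-1,i,i+1\pmod N$.*

*Proof.* Indices are taken modulo $N$. Consider the quadratic form

$$\sum_i(\xi_{i+1}-\xi_i)^2+\sum_i(\psi_{i+1}-\psi_i)^2+2\eta\sum_i\psi_i(\xi_{i+1}-\xi_{i-1}).$$

It is unchanged when a constant is added to $\xi$ or to $\psi$. For small $\eta>0$, it is positive definite modulo these constants. Hence it equals $\|\sum_i\xi_ia_i+\sum_i\psi_ib_i\|^2$ for some vectors $a_i,b_i\in\mathbb R^{2N-2}$ with $\sum_ia_i=\sum_ib_i=0$. Their nonzero inner products are

$$\|a_i\|^2=\|b_i\|^2=2,\qquad\langle a_i,a_{i+1}\rangle=\langle b_i,b_{i+1}\rangle=-1,\qquad\langle b_i,a_{i\pm1}\rangle=\pm\eta.$$

Put $U_i=\operatorname{span}\{a_i,b_i\}$. The required orthogonality holds. The pattern is connected, because no sum of the $a_i$ over a nonempty proper set of indices vanishes.

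Suppose that there is a consistent schedule, and let $y_t$ satisfy (2.4) for the relation $a$. There is a unique vector $d=d(t)\in\mathbb R^N$ with

$$\sum_id_i=0,\qquad\langle a_i,y_t\rangle=d_{i-1}-d_i\quad\forall i.$$

A step with index $i$ and weight $s$ adds $s$ to $d_{i-1}$ and subtracts $s$ from $d_i$. It follows that the numbers

$$c_i=d_{i-1}+d_i-\eta^{-1}\langle b_i,y_t\rangle$$

do not depend on $t$. Their sum is zero. At a step with index $i$, the condition $Q_i(2y_t+sa_i)=0$ says that

$$s=d_i-d_{i-1}>0,\qquad d_{i-1}+d_i=c_i.\tag{3.17}$$

Regard the entries of $d$ as tokens on a circle. By (3.17), a step with index $i$ exchanges two neighbouring tokens with sum $c_i$, and moves the larger one from position $i$ to position $i-1$. Let $d^+$ and $d^-$ be the largest and smallest values. Since $s_0>0$, we have $d^+>0>d^-$.

Some token of value $d^+$ moves infinitely often. Otherwise one position would eventually be frozen. After cutting the circle there, every later step would reduce the number of pairs of tokens standing in increasing order, which cannot go on forever.

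This token always moves in the same direction. It therefore visits every position and takes part in a step with every index, so $c_i\ge d^++d^-$ for all $i$. The same argument for $d^-$ gives the reverse inequality. Thus all $c_i$ are equal, and hence they are all zero.

Every step consequently exchanges opposite numbers, so $|d_i(t)|$ does not depend on $t$. Since a token of value $d^+$ visits every position, all entries of $d$ equal $\pm d^+$. An odd number of such entries cannot have sum zero. This contradiction completes the proof. □

The *normal space* $W_i$ of $C_i$ is the closed linear span of $\{x-P_ix:x\in X\}$. Given a graph $\Gamma$ on $\{1,\dots,N\}$, we say that a family *respects* $\Gamma$ if $W_i\perp W_j$ for all distinct nonadjacent $i,j$. Define $n_\Gamma(\kappa)$ as in Definition 2.3, using all $\kappa$-regular families that respect $\Gamma$, in all real Hilbert spaces.

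**Theorem 3.2.** *Let $\Gamma$ have at least one edge. As $\kappa\to\infty$, with constants depending only on $\Gamma$,*

$$n_\Gamma(\kappa)\asymp\begin{cases}\kappa&\text{if }\Gamma\text{ is bipartite},\\ \kappa^2&\text{otherwise}.\end{cases}$$

*The lower bounds hold for polyhedra in a dimension depending only on $\Gamma$.*

*Proof.* The pattern $(\mathbb R,\mathbb R)$, with $q=1$, describes arbitrary pairs of sets. Its relation space is one-dimensional, so (3.16) holds. By Lemma 3.5 and Theorem 3.1, $n_{(\mathbb R,\mathbb R)}(\kappa)\asymp\kappa$. Place an arbitrary pair on an edge of $\Gamma$ and the whole space at the other vertices. This shows that $n_\Gamma(\kappa)\gtrsim\kappa$.

Let $\Gamma$ be bipartite. Each $C_i$ is the intersection of the sets $\{v:\langle x-P_ix,v-P_ix\rangle\le0\}$ over $x\in X$. Hence $C_i+W_i^\perp=C_i$, and $T_i$ acts only on the component in $W_i$. Within a colour class $S$, the spaces $W_i$ are mutually orthogonal. The product of the $T_i$, $i\in S$, is therefore the reflection in $D_S=\bigcap_{i\in S}C_i$, and

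$$\operatorname{dist}(x,D_S)^2=\sum_{i\in S}\operatorname{dist}(x,C_i)^2.$$

The two sets $D_S$ form a $\kappa$-regular pair. Thus $n_\Gamma(\kappa)\le Nn_{(\mathbb R,\mathbb R)}(\kappa)\lesssim\kappa$.

If $\Gamma$ is not bipartite, it contains an odd cycle. Place a family of the type given by Lemma 3.6 on this cycle, and the whole space at the other vertices. The resulting family respects $\Gamma$, so Theorem 3.1(c) gives $n_\Gamma(\kappa)\gtrsim\kappa^2$. The upper bound follows from (3.15). □

For coordinate patterns, odd cycles cause no difficulty. The positive case below is related to the use of reflections for variables shared by two nodes in distributed optimization [17].

**Theorem 3.3.** *Let $U_i$ be the coordinate subspace associated with a group $G_i\subset\{1,\dots,q\}$, so that $C_i$ constrains only the variables $x_l\in H$ with $l\in G_i$. Let $\nu$ be the largest number of groups containing one index. Then $n_{\mathcal U}(\kappa)$ is bounded if $\nu\le1$, of order $\kappa$ if $\nu=2$, and of order $\kappa^2$ if $\nu\ge3$.*

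*Proof.* If $\nu\le1$, then $L=\{0\}$.

If $\nu=2$, then $L\neq\{0\}$ has a basis with one relation for each shared index. It consists of the corresponding unit vector in one group and its negative in the other. The form in (3.16) vanishes on two different basis relations by orthogonality, and on two equal ones by antisymmetry. Lemma 3.5 and Theorem 3.1(b) apply.

If $\nu\ge3$, three arbitrary subsets of $H$ can be imposed on a shared variable, so $n_{\mathcal U}\ge n_{(\mathbb R,\mathbb R,\mathbb R)}$. The latter pattern is connected and has $Q_i=I$. By Lemma 2.2(b), a consistent schedule would give

$$s_0A_{i_0}=2Y_1=-s_1A_{i_1}.$$

This contradicts Lemma 2.2(a), since $s_0,s_1>0$. Theorem 3.1(c) and (3.15) complete the proof. □

## 4. Examples

The first example makes the criterion explicit for three sets. The second applies the lower bound to the scheme (1.1).

**Example 4.1.** Let $N=3$ and $L\ne\{0\}$. Then $n_{\mathcal U}(\kappa)\asymp\kappa$ if

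$$\langle a_1,b_2\rangle=\langle a_2,b_1\rangle,\qquad\forall a,b\in L,\tag{4.1}$$

and $n_{\mathcal U}(\kappa)\asymp\kappa^2$ otherwise.

Indeed, the forms $\langle a_i,b_{i+1}\rangle-\langle a_{i+1},b_i\rangle$, with indices modulo $3$, coincide on $L$. So (4.1) is equivalent to (3.16), and the first assertion follows.

Suppose that (4.1) fails. No entry $a_i$ then vanishes identically on $L$, so the pattern is connected. Assume that it has a consistent schedule. Subtracting (2.4) at two consecutive occurrences $t<t'$ of the index $1$ gives

$$Q_1(\lambda_1a_1+\lambda_2a_2+\lambda_3a_3)=0,\qquad\forall a\in L.$$

Here $\lambda_1=(s_t+s_{t'})/2$, while $\lambda_2$ and $\lambda_3$ are the total weights of the other two indices between $t$ and $t'$. Hence

$$(\lambda_1-\lambda_3)\langle a_1,b_1\rangle+(\lambda_2-\lambda_3)\langle a_2,b_1\rangle=0,\qquad\forall a,b\in L.$$

The first form is symmetric and nonzero, and the second is not symmetric. Thus $\lambda_1=\lambda_2=\lambda_3>0$.

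The same holds for the other indices. Any three consecutive indices are therefore distinct, so the order is cyclic, and $s_{t+1}=s_{t+2}$ for all $t\ge0$. After dropping the first step, rescaling and relabelling, Lemma 3.5 gives (4.1), a contradiction.

**Example 4.2.** Let $A_1,A_2,A_3$ be unit vectors in $\mathbb R^2$ with sum zero, and let $b_i$ be a unit vector orthogonal to $A_i$. For $\varepsilon\in(0,1]$, put

$$C_i=\{(Y,z)\in\mathbb R^2\times\mathbb R:\ \langle A_i,Y\rangle+\varepsilon z\ge1,\ \ |\langle b_i,Y\rangle|\le16\}.$$

This is (3.8) with $\rho=16$ and one common variable $z$. We have $(0,1/\varepsilon)\in\Omega\subset\{z\ge1/\varepsilon\}$.

The family is $(6/\varepsilon)$-regular. To see this, let $r$ be the largest distance from a point to the three sets. Multiplying $Y$ by $16/(16+r)$ moves it by at most $2r$ and enforces the three slab constraints. Increasing $z$ by $(2+\sqrt2)r/\varepsilon$ then gives a point of $\Omega$.

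Let $x\in K_k(0)$, and keep the notation of Lemma 3.4. The derivation of (3.12) and (3.13) is unchanged, with $z(x)=\varepsilon\sigma$ and $|1-\varepsilon z|\le1$ on the reachable sets. At a step with $s_t>0$, the vector $Z_t=Y_t+\frac12s_tA_{i_t}$ satisfies $\|Z_t\|\le17+\|w_t\|$.

We have $\|sA_i+s'A_j\|\ge s'/2$ for $s,s'\ge0$. For two consecutive steps $t<t'$ with positive weights, this gives

$$\frac{s_{t'}}4\le\|Z_t\|+\|Z_{t'}\|+\sum_{t\le u<t'}\big(2\|w_u\|+\|\zeta_u\|\big).$$

The first such step $t'$ satisfies the same bound without $Z_t$, with the sum starting at $u=0$. Summing and using (3.13), we obtain

$$\sigma\le136k+\frac\sigma2+4\sqrt{2k\sigma},$$

and hence $\sigma\le540k$. Therefore

$$\operatorname{dist}(x,\Omega)\ge(1-540\,\varepsilon^2k)\operatorname{dist}(0,\Omega),\qquad\forall x\in K_k(0).$$

In particular, apply (1.1) to the three reflections with $x_0=0$ and $f\equiv0$. For every choice of its convex weights and of $\delta_n^i\in[0,1]$, halving the distance to $\Omega$ takes at least $\varepsilon^{-2}/6480$ iterations.

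**Remark 4.1.** The proofs also give residual estimates without regularity. In case (b) of Theorem 3.1, the estimate (3.7) holds whenever $\Omega\ne\emptyset$. One iteration of Algorithm 3.1, followed by the linear correction $h$, thus has residual $O(D/k)$, where $D=\operatorname{dist}(x_0,\Omega)$.

In case (c), take $\varepsilon$ in (3.8) to be a small multiple of $k^{-1/2}$. By (3.12) and (3.14), every $x\in K_k(0)$ violates one of the constraints $\langle A_i,Y\rangle+\varepsilon z_i\ge1$ by at least $1/2$. Hence $\max_i\operatorname{dist}(x,C_i)\gtrsim D/\sqrt k$.

**Remark 4.2.** We leave two questions open. The first is whether a connected pattern with a consistent schedule always has a periodic one. The second is whether the lower bound of order $\kappa^2$ for odd cycles of length at least five persists when the sets must be affine subspaces.
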